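# On the Least Possible Variance of UORO-Style Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased Online Recurrent Optimization (UORO) and its successors carry a low-rank estimate of a recurrent network's Jacobian and recompress it, without bias, at every step. Cooijmans and Martens (2019) observed that such a recursion cannot give past contributions the weights that would be best in hindsight. We determine what this costs. Consider networks whose gradients never expand and have half-life $T$, normalized so that hindsight gives variance $O(1)$. For every rank $r\le T/2$, the least worst-case variance is, up to absolute constants,
$$\frac{T^{1/(2^{r+1}-2)}}{\max(1,\ r-\log_2\log_2T)}.$$
Ranks one, two and three therefore cost $T^{1/2}$, $T^{1/6}$ and $T^{1/14}$, and bounded variance first becomes possible at rank $\log_2\log_2T-O(1)$. A simple sampling algorithm attains the bound. The Optimal Kronecker-Sum method, although optimal at each step, can incur variance of order $T^2$ at every fixed rank.

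**Keywords:** recurrent neural networks, real-time recurrent learning, variance reduction, lower bounds

## 1 Introduction

A recurrent network that learns online must keep track of how its parameters shaped its current state. Real-Time Recurrent Learning (RTRL; Williams and Zipser, 1989) does so exactly, using a matrix that is usually too large to maintain. UORO (Ollivier et al., 2015; Tallec and Ollivier, 2018) replaces this matrix by a random one of rank one. Each step adds a new contribution and compresses the sum back to rank one without bias.

The variance of this procedure depends on how the contributions are weighted. Cooijmans and Martens (2019, Section 6.1) computed the best weights for each time step separately. They found that these weights change from one step to the next in a way that no algorithm holding only a compressed sum can follow. Their argument does not say how much is lost, or whether another form of compression, or a slightly higher rank, would recover it.

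In this paper we answer both questions. At every fixed rank the loss is a power of the network's memory time, however the compression is done. The exponent falls by more than half with each added rank. To attain it, an algorithm may discard contributions even when it has room to store them, which a rule that minimizes the error of the current step never does.

## 2 Outline of the Paper

Section 3 defines the algorithms and networks under study and states the main result, Theorem 1. Section 4 reviews earlier work.

Section 5 contains the lower bounds. We treat the known one-step optimal rules first, then arbitrary recursions of rank one, and then arbitrary recursions of any rank. Section 6 derives an algorithm that matches the general bound. Section 7 carries the result over to the total gradient estimate. The longer proofs are in the appendices.

## 3 Low-Rank Recursions for Real-Time Recurrent Learning

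Let $h_t=F(h_{t-1},x_t;\theta_t)$, where $\theta_t=\theta$ denotes the use of the parameter at time $t$. Write $\mathcal J^y_x$ for the Jacobian of $y$ with respect to $x$. With $A_t=\mathcal J^{h_t}_{h_{t-1}}$ and $B_t=\mathcal J^{h_t}_{\theta_t}$, RTRL computes $G_t=\mathcal J^{h_t}_\theta$ by
$$G_t=A_tG_{t-1}+B_t,\qquad G_0=0.$$
We hold $\theta$ and the data fixed, and call the sequence $(A_t,B_t)$ a *system*.

We take each $B_t=u_tv_t^\top$ to have rank at most one. This describes UORO after its spatial projection. It also describes, with no approximation, a network whose parameters enter through preactivations $z_t=Wa_t$. There $B_t=\mathcal J^{h_t}_{z_t}\otimes a_t^\top$, which we rearrange into $\operatorname{vec}(\mathcal J^{h_t}_{z_t})\,a_t^\top$. The rearrangement preserves Frobenius norms, replaces $A_t$ by $I\otimes A_t$, and turns sums of $r$ such Kronecker products into matrices of rank at most $r$.

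A *rank-$r$ recursion* is a sequence of square-integrable random matrices $X_t$, adapted to some filtration $(\mathcal F_t)$, such that $X_0=0$ and
$$\operatorname{rank}X_t\le r,\qquad \mathbb E[X_t\mid\mathcal F_{t-1}]=A_tX_{t-1}+B_t. \tag{1}$$
Its variance is $\operatorname{Var}[X_t]=\mathbb E\|X_t-G_t\|_F^2$. UORO satisfies Equation 1 with $r=1$. This remains true with its greedy iterative rescaling (GIR), and with the matrix-valued coefficients $Q_t$ of Cooijmans and Martens (2019).

To see what hindsight achieves, define the contribution of step $s$ at time $t$, and its size, by
$$G_{s,t}=A_t\cdots A_{s+1}B_s,\qquad \mu_s(t)=\|G_{s,t}\|_F .$$
Fix $t$ and omit the contributions that vanish. Take independent random signs $\tau_s$ and the optimal weights $\alpha_s^2=\|v_s\|/\|A_t\cdots A_{s+1}u_s\|$. The rank-one estimate
$$\Big(\sum_{s\le t}\tau_s\alpha_sA_t\cdots A_{s+1}u_s\Big)\Big(\sum_{s\le t}\tau_s\alpha_s^{-1}v_s\Big)^{\!\top}$$
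has mean $G_t$. Its error is a sum of uncorrelated terms, one for each pair $s<s'$, of norm at most $2\sqrt{\mu_s(t)\mu_{s'}(t)}$. Its variance is thus at most $2\big(\sum_s\mu_s(t)\big)^2$.

We call $\sum_s\mu_s(t)$ the *mass* and normalize it to one. Let $\mathcal S_T$ be the class of systems, of any dimensions, such that for all $t\ge1$
$$\|A_t\|\le1,\qquad \|A_{t+T}\cdots A_{t+1}\|\le\tfrac12,\qquad \sum_{s\le t}\mu_s(t)\le1, \tag{2}$$
where $\|\cdot\|$ is the spectral norm. The second condition says that gradients have half-life at most $T$. It holds if the state is reset every $T$ steps, and it holds with $T=\lceil1/\varepsilon\rceil$ if $\|A_t\|\le1-\varepsilon$. Throughout $\mathcal S_T$, hindsight gives variance at most 2.

Define
$$\rho_r=\frac1{2^{r+1}-2},\qquad r_+=\max(1,\ r-\log_2\log_2T).$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all integers $T\ge4$ and $1\le r\le T/2$.*

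*(a) There is an online rank-$r$ recursion with $\operatorname{Var}[X_t]\le C\,T^{\rho_r}/r_+$ for every system in $\mathcal S_T$ and every $t$. It stores at most $r$ pairs of vectors and multiplies at most $r$ vectors by $A_t$ per step.*

*(b) There is a periodic system in $\mathcal S_T$, of period at most $T$, on which every rank-$r$ recursion has variance at least $c\,T^{\rho_r}/r_+$ on average over each period.*

Part (b) holds even for recursions that know the whole system in advance and have unlimited computation. The loss comes from Equation 1 alone.

## 4 Other Approaches to Unbiased Compression

Mujika et al. (2018) introduced the Kronecker form of the rank-one recursion, KF-RTRL, and proved that its variance stays bounded over time when $\|A_t\|\le1-\varepsilon$. Massé and Ollivier (2020) proved local convergence of UORO by viewing it as RTRL with conditionally centered errors, which is the second half of Equation 1.

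The closest work is that of Benzing et al. (2019). They formulate the general scheme of repeated unbiased compression and construct a minimum-variance unbiased rank-$r$ approximation of a given matrix. Applying it at each step gives their Optimal Kronecker-Sum method (OK). Barnes et al. (2025) show that the same minimum is attained by applying the resampling rule of Fearnhead and Clifford (2003) to the singular components. These optimality results concern a single compression. We know of no earlier determination of the optimal variance over a sequence of them.

Some unbiased estimators fall outside Equation 1. Those that reuse one parameter perturbation throughout a sequence (e.g. Li et al., 2023) are not conditionally unbiased, and their variance grows with the number of parameters. Randomized truncation of backpropagation (Tallec and Ollivier, 2017) stores past states. Our lower bound does not apply to either.

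We borrow several tools. The algorithm uses Russian roulette (Kahn, 1955), and its analysis uses size-biasing in the manner of Lyons et al. (1995). Repeated squaring of occupancy probabilities, and the resulting $\log\log$, are familiar from balanced allocations (Azar et al., 1999). Our hard systems resemble the clockwork networks of Koutník et al. (2014). The lower bound relies on the determinant being affine under changes to one row, a property with a long history in the calculus of variations (Ball, 1977).

## 5 Variance Analysis

All systems in this section are gated memories. A *write* to unit $j$ from parameter $p$ with weight $\omega$ sets $h_{t,j}=\omega\theta_p$ and copies the other units, so that
$$A_t=I-e_je_j^\top,\qquad B_t=\omega\, e_je_p^\top .$$
Unless stated otherwise, each unit has its own parameter, $p=j$. An *idle* step has $A_t=I$ and $B_t=0$. These networks have a single preactivation, so Kronecker rank and matrix rank coincide.

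### 5.1 Optimal Steps Do Not Make an Optimal Recursion

The known one-step optimal rules leave a matrix of rank at most $r$ unchanged. Given a matrix with $r+1$ positive singular values $d_i$, they find the *level* $\lambda$ at which the numbers $p_i=(1-d_i/\lambda)_+$ sum to one. In the singular bases they then return
$$\operatorname{diag}\big(\max(d_i,\lambda)\big)-\lambda\,\zeta\zeta^\top. \tag{3}$$
OK takes $\zeta_i=\pm\sqrt{p_i}$ with independent signs. The resampling rule takes $\zeta=e_i$ with probability $p_i$; for a diagonal matrix we let it use the coordinate basis.

**Proposition 2.** *For $1\le r\le T/2$ there are systems in $\mathcal S_T$ on which, at some time $t\le T$,*

*(a) OK has variance at least $T^2/(60r^3)-1$;*

*(b) the resampling rule has variance at least $T^{1/r}/(144r^3)-1$.*

The proof is in Appendix A. For $r=1$, the two terms being merged in (a) have orthogonal factors, and OK coincides with KF-RTRL, that is, with GIR applied to sign noise in preactivation space. Both exponents exceed $\rho_r$ for every $r$.

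### 5.2 Rank One Costs a Square Root

The general lower bound is easiest to see with two units. Write unit 0 at time 1 and unit 1 at times $2,\dots,T$, all with weight $\frac12$. Then $G_t=\frac12I$ for $t\ge2$, so the Jacobian being estimated never changes.

Let $\Delta_0,\Delta_1$ be the rows of $X_t-\mathbb E[X_t\mid\mathcal F_{t-1}]$. Since $X_t$ is singular and the determinant is linear in each row,
$$0=\mathbb E\det X_t=\tfrac14+\mathbb E\det(\Delta_0,\Delta_1).$$
By the Hadamard and Cauchy–Schwarz inequalities, $\mathbb E\|\Delta_0\|^2\,\mathbb E\|\Delta_1\|^2\ge\frac1{16}$.

Suppose the variance never exceeds $\mathcal E$. Then each step adds at least $1/(16\mathcal E)$ to the variance of row 0. That row is a martingale, so these amounts accumulate, and $\mathcal E\ge\frac14\sqrt{T-1}$.

### 5.3 Nested Clocks Defeat Every Fixed Rank

For higher ranks we need more time scales. Fix a depth $\ell\ge0$ and an integer $K\ge48$. There are units $0,\dots,\ell$, and unit $j$ is written with weight $\omega_j=2^{-j-2}$.

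A *$j$-block* consists of two halves of equal length. Its *active half* is a write to unit $j$ followed by $K^{2^{j+1}}$ consecutive $(j+1)$-blocks, or by nothing if $j=\ell$. Its second half is idle. A 0-block contains
$$N_j=K^{2^{j+1}-2}$$
$j$-blocks. The length $T_j$ of a $j$-block satisfies $T_\ell=2$ and $T_j\le3K^{2^{j+1}}T_{j+1}$. Hence
$$T_0\le3^jN_jT_j,\qquad\text{and in particular}\qquad T_0\le2\cdot3^\ell N_\ell. \tag{4}$$

The argument of Section 5.2 does not extend directly, because second moments do not control a determinant of order three or more. We therefore shrink each row smoothly into a ball, whose radius depends on the row's time scale, before taking determinants. This preserves singularity and makes the second derivatives bounded.

Appendix B follows the leading minors of the shrunken matrix from each time scale to the next. Lemma 4 there, with $m=0$, shows that every rank-$\ell$ recursion has average variance at least $K/13440$ over any 0-block.

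Now suppose $T^{\rho_r}\ge144$. Take $\ell=r$ and $K=\lfloor T^{\rho_r}/3\rfloor$, and repeat the 0-block forever. Since $1/\rho_r\ge r+1$, Equation 4 gives
$$T_0\le2\cdot3^r\cdot3^{-1/\rho_r}\,T\le T.$$
Every unit is thus overwritten within any $T$ steps, and the mass is at most $\sum_j\omega_j\le\frac12$. The system lies in $\mathcal S_T$, and its average variance is at least $T^{\rho_r}/53760$.

If $T^{\rho_r}<144$, it is enough to prove a lower bound of order $1/r_+$. Appendix D does so, which completes the proof of Theorem 1(b).

## 6 Variance Reduction

### 6.1 Derivation

We keep a short list of individual contributions, and become more reluctant to admit new ones as the list fills. The following rough count motivates the design; Section 6.2 gives the proof.

Suppose a contribution that finds $k$ entries in the list is admitted with probability $\pi_k$ times its size. The list then holds $k$ entries with probability at most about $\pi_0\cdots\pi_{k-1}$, and an admission in that state costs variance $1/\pi_k$. Making the product of these two quantities equal to a common value $K$ gives $\pi_k=K^{-2^k}$. The oldest entry sees the list overflow at a rate of at most $\pi_1\cdots\pi_r$, and this should be of order $1/T$.

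Accordingly we set $K=(4T)^{\rho_r}$ and $\pi_k=K^{-2^k}$ for $0\le k\le r$, so that
$$\pi_0\cdots\pi_{k-1}=K\pi_k,\qquad \pi_1\cdots\pi_r=\frac1{4T}. \tag{5}$$
We also set $q_i=2^{-i-1}$ for $0\le i<r$ and $q_r=2^{-r}$.

The state is a list of *records* $(\tilde h,\tilde w)$ with $\|\tilde h\|=1$. Positions are numbered from 0, oldest first. The estimate $X_t$ is the sum of $\tilde h\tilde w^\top$ over the list. Step $t$ has three parts.

1. **Propagate.** Keep each record independently with probability $\|A_t\tilde h\|$. If it is kept, replace $\tilde h$ by $A_t\tilde h/\|A_t\tilde h\|$. Let $k_t$ be the number of records kept.
2. **Admit.** With probability $\pi_{k_t}\|u_t\|\|v_t\|$, append the record $\big(u_t/\|u_t\|,\ v_t/(\pi_{k_t}\|v_t\|)\big)$.
3. **Collapse.** If there are now $r+1$ records, draw a position $i$ with probability $q_i$. Keep only that record, and divide its $\tilde w$ by $q_i$.

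All these probabilities are at most one by Equation 2. In conditional expectation, the first part multiplies the estimate by $A_t$, the second adds $B_t$, and the third changes nothing. The algorithm is therefore a rank-$r$ recursion.

### 6.2 Computing the Variance

Fix $t$ and consider the steps $s$ with $\mu_s(t)>0$. To be in the list at time $t$, contribution $s$ must win a sequence of random draws. Let $\xi_s$ be the reciprocal of the product of its winning probabilities if it has won them all, and zero otherwise. Then $X_t=\sum_s\xi_sG_{s,t}$ and $\mathbb E\xi_s=1$. Appendix C shows that
$$\mathbb E\xi_s^2\le\frac{2e^2K\,e^{(t-s)/(4T)}}{\mu_s(t)},\qquad |\operatorname{Cov}(\xi_s,\xi_{s'})|\le1\quad(s\ne s'). \tag{6}$$
Since the mass is at most one,
$$\operatorname{Var}[X_t]\le\sum_s\mu_s(t)^2\,\mathbb E\xi_s^2+\Big(\sum_s\mu_s(t)\Big)^2\le16K\sum_s\mu_s(t)\,e^{(t-s)/(4T)}. \tag{7}$$
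By Equation 2, the contributions of age at least $nT$ have total size at most $2^{-n}$. Thus
$$\sum_s\mu_s(t)\,e^{(t-s)/(4T)}\le\sum_{n\ge0}2^{-n}e^{(n+1)/4}<4. \tag{8}$$
It follows that $\operatorname{Var}[X_t]\le64K\le128\,T^{\rho_r}$.

This proves Theorem 1(a) when $r\le\lceil\log_2\log_2T\rceil$, since then $r_+=1$. For larger $r$, Appendix D uses the spare rank as a buffer in front of the list and gains the factor $1/r_+$.

### 6.3 Practical Considerations

The algorithm needs an upper bound on the half-life and an upper bound $M$ on the mass. One runs it on $B_t/M$ and multiplies the output by $M$, which multiplies the variance bound by $M^2$. Overestimating $T$ costs little because $\rho_r$ is small. At $r=4$, for example, $T^{\rho_r}\le2$ for all $T\le2^{30}$.

For a standard network with $H$ units, the Kronecker form takes $O(rH^3)$ time per step and $O(rH^2)$ memory, as OK does.

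There is also a version that takes $O(rH^2)$ time. Split $B_t$ into $H$ rank-one terms, one per preactivation, and feed them in as $H$ consecutive steps, using $A=I$ in all but the first. The new system has half-life at most $HT$. By Cauchy–Schwarz its mass is at most $\sqrt H$ times that of the Kronecker form. The variance is then at most $128HM^2(HT)^{\rho_r}$. The factor $H$ is the one that Mujika et al. (2018) and Cooijmans and Martens (2019) found for UORO's spatial projection.

These are worst-case guarantees. We have not optimized the constants or tested the algorithm empirically, and greedy rules may well do better on benign systems.

## 7 The Total Gradient Estimate

Cooijmans and Martens (2019) argue that an algorithm should be judged by its accumulated gradient estimate $\sum_{t\le n}\mathcal J^{L_t}_{h_t}X_t$, where $L_t$ is the loss at time $t$. Theorem 1 determines the variance of this estimate in the following setting.

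Suppose the row vectors $g_t=\mathcal J^{L_t}_{h_t}$ are random, independent of the $X_t$, and satisfy $\mathbb E[g_s^\top g_t]=\delta_{st}I$. This is the case for squared loss with white-noise residuals, provided the recursion does not look at the targets. Terms from different times are then uncorrelated, and
$$\mathbb E\Big\|\sum_{t\le n}g_tX_t-\sum_{t\le n}g_tG_t\Big\|^2=\sum_{t\le n}\operatorname{Var}[X_t].$$
For $n\ge T$, complete periods of the system in Theorem 1(b) cover at least half of the $n$ steps. The least worst-case variance of the total gradient estimate is therefore $\Theta(n\,T^{\rho_r}/r_+)$.

In particular, no choice of the matrices $Q_t$ brings UORO below order $n\sqrt T$ in the worst case. Averaging $k$ independent rank-one recursions cannot get below order $n\sqrt T/k$. Two records managed jointly achieve $O(n\,T^{1/6})$.

## 8 Conclusions

We have determined, up to absolute constants, the variance that is forced by carrying an unbiased low-rank Jacobian estimate from step to step. The first $\log_2\log_2T$ ranks remove the dependence on the half-life, and further ranks reduce the variance at the ordinary Monte Carlo rate. A three-part sampling rule is optimal, while both known one-step optimal rules lose a power of $T$ at every fixed rank.

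The upper bound assumes fixed parameters, non-expanding Jacobians and a known bound on the mass. We leave open whether the same exponents are attainable when the mass is unknown.

## Appendix A. Variance of the One-Step Optimal Rules

This appendix proves Proposition 2. Both systems have $r$ slow units of weight $2\beta$ and one fast unit of weight $\beta$, where $\beta=1/(2r+1)$. They run for at most $T$ steps and are then reset, so they lie in $\mathcal S_T$. We compute in units of $\beta$.

Suppose the slow singular values $d_i$ all exceed 1 and the fast one equals 1. The equation for the level becomes
$$\sum_{i\text{ slow}}\delta_i=1,\qquad\text{where }\delta_i=(\lambda-d_i)_+. \tag{9}$$

**Proof of (a).** Write each slow unit once, and then write the fast unit at every remaining step. Use a new parameter for every write. Each new term is then orthogonal, on both sides, to the propagated estimate.

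Consider a fast write at which all $d_i>1$ and $\lambda\ge2$. The first one qualifies, with $d_i=2$ and $\lambda=2+1/r$. The rows of the matrix in Equation 3 have Gram matrix
$$\operatorname{diag}\big(\max(d_i,\lambda)^2\big)-\lambda^2\zeta\zeta^\top.$$
The next write erases the fast row. The slow part of $\zeta$ has squared norm $1/\lambda$ and is supported where $d_i<\lambda$. The new slow singular values are therefore the numbers $\max(d_i,\lambda)$, with one copy of $\lambda$ replaced by $\sqrt{\lambda^2-\lambda}>1$.

For $\lambda\ge2$ we have $\lambda-\sqrt{\lambda^2-\lambda}\le2-\sqrt2<\frac35$. By Equation 9, the next level is at least $\lambda$, so the argument repeats. Moreover, the sum of the slow singular values has grown by more than $\frac25$.

In the original units, the singular values of $X_T$ thus sum to at least $2\beta T/5$. Its rank is at most $r$, so
$$\|X_T\|_F^2\ge\frac{4\beta^2T^2}{25r}\ge\frac{T^2}{60r^3}.$$
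Subtracting $\|G_T\|_F^2\le1$ gives the result. ∎

**Proof of (b).** Let $\Lambda=\lfloor(T/2)^{1/r}/(2r)\rfloor$. If $\Lambda=0$ the claimed bound is negative, so assume $\Lambda\ge1$ and put $n=2r\Lambda$.

Number the slow units $0,\dots,r-1$, and let a write to unit $j$ also erase all units above $j$. In this proof, an $r$-block is one fast write. For $j<r$, a $j$-block is a write to unit $j$ followed by $n$ consecutive $(j+1)$-blocks. We run one 0-block, which has length at most $2n^r\le T$.

The estimate stays diagonal, and its nonzero slow entries $d_i$ are at least 2. A draw takes place only at a fast write that finds all slow entries nonzero. At most one slow entry is then lost, entry $i$ with probability $\delta_i/\lambda$. The survivors rise to $\max(d_i,\lambda)$. Call a draw *high* if $\lambda\ge\Lambda+1$.

Let $\psi(0)=0$, let $\psi(d)=\min(1,(d-1)/\Lambda)$ for $d\ge2$, and define $Z_j=\prod_{i\le j}\psi(d_i)$. At a draw that is not high, put $\delta=\sum_{i\le j}\delta_i\le1$. In conditional expectation, $Z_j$ is multiplied by
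$$\Big(1-\frac\delta\lambda\Big)\prod_{i\le j}\Big(1-\frac{\delta_i}{\lambda-1}\Big)^{-1}\ \ge\ \Big(1-\frac\delta\lambda\Big)\Big(1+\frac\delta{\lambda-1}\Big)\ \ge\ 1.$$
So within a $j$-block, after its opening write, $Z_j$ becomes a submartingale if we replace it by 1 from the block's first high draw onward.

Let $z$ be the value of $Z_j$ just after the opening write. We show by downward induction on $j$ that the block contains a high draw with conditional probability at least $z/2$.

For $j=r-1$, suppose there is no high draw and no slow entry is zero at the end. The slow entries then rise by $n=2r\Lambda$ in total, but each rises by less than $\Lambda$, which is impossible. The submartingale thus ends at the indicator of a high draw, and the probability is at least $z$.

For $j<r-1$, let $F_k$ be the probability of a high draw within the first $k$ sub-blocks. Each sub-block opens with $Z_{j+1}=Z_j/\Lambda$. The induction hypothesis and the submartingale property give
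$$F_{k+1}-F_k\ \ge\ \frac{\mathbb E[Z_j;\ \text{no high draw yet}]}{2\Lambda}\ \ge\ \frac{z-F_k}{2\Lambda}.$$
Hence $F_n\ge z(1-e^{-r})\ge z/2$.

The 0-block has $z=1/\Lambda$, so it contains a high draw with probability at least $1/(2\Lambda)$. Entry 0 survives the first such draw with probability at least $\frac12$, and then exceeds $\Lambda$. As $d_0$ is a martingale, $\mathbb Ed_0^2\ge\Lambda/4$ at the end of the block. The variance is at least $\beta^2(\Lambda/4-4)$. The result follows from $\Lambda\ge T^{1/r}/(4r)-1$. ∎

## Appendix B. A Determinant Inequality

This appendix proves Lemma 4, on which Theorem 1(b) rests. We first need a smoothness estimate. Define $f(y)=y/\sqrt{1+\|y\|^2}$.

**Claim 3.** *Let $\Psi(y_1,\dots,y_n)$ be the determinant of a square matrix whose first $n$ rows are $f(y_1),\dots,f(y_n)$ and whose other rows are fixed unit vectors. If $\Delta=(\Delta_1,\dots,\Delta_n)$ satisfies $\mathbb E[\Delta\mid y]=0$, then*
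$$|\mathbb E\Psi(y+\Delta)-\mathbb E\Psi(y)|\le\frac{n+2}2\sum_i\mathbb E\|\Delta_i\|^2.$$

**Proof.** With $\sigma=\sqrt{1+\|y\|^2}$, the first two derivatives of $f$ at $y$ in direction $x$ are
$$\frac x\sigma-\frac{y\langle y,x\rangle}{\sigma^3}\qquad\text{and}\qquad-\frac{2x\langle y,x\rangle+y\|x\|^2}{\sigma^3}+\frac{3y\langle y,x\rangle^2}{\sigma^5}.$$
The first has norm at most $\|x\|$. The second has norm at most $6\|y\|\|x\|^2/\sigma^3\le3\|x\|^2$. Also $\|f\|\le1$. By multilinearity and Hadamard's inequality, the second derivative of $\Psi$ in direction $\Delta$ is bounded in absolute value by
$$3\sum_i\|\Delta_i\|^2+\sum_{i\ne k}\|\Delta_i\|\|\Delta_k\|\le(n+2)\sum_i\|\Delta_i\|^2.$$
Apply Taylor's theorem. The linear term has mean zero. ∎

The lemma concerns one 0-block from Section 5.3, with steps numbered $1,\dots,T_0$. For use in Appendix D, it allows $m\ge0$ extra rows that are never written.

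Index rows and columns by $-m,\dots,\ell$. Set $b_i=1$ for $i<0$ and $b_j=\omega_jK^{2^j}/48$ for $j\ge0$. For a matrix $Y$ with rows $y_i$, and for $-1\le j\le\ell$, define
$$\Phi_j(Y)=\det\big(f(y_{-m}/b_{-m}),\dots,f(y_j/b_j),\ e_{j+1},\dots,e_\ell\big).$$

**Lemma 4.** *Let $Y_0,\dots,Y_{T_0}$ be adapted, square-integrable, singular random matrices. Suppose that $\mathbb E[y_i(t)\mid\mathcal F_{t-1}]$ equals $\omega_ie_i$ if step $t$ writes unit $i$, and equals $y_i(t-1)$ otherwise. Put*
$$\bar{\mathcal E}=\frac1{T_0}\sum_{t=1}^{T_0}\sum_{j\ge0}\operatorname{Var}[y_j(t)],\qquad D=\sum_{i<0}\mathbb E\|y_i(T_0)-y_i(0)\|^2.$$
*Then*
$$\mathbb E\Phi_{-1}(Y_0)\le(m+4)\Big(\frac{KD}{24}+\frac{3360\,\bar{\mathcal E}}K\Big).$$
*In particular, if $m=0$ then $\Phi_{-1}=1$ and $D=0$, so $\bar{\mathcal E}\ge K/13440$.*

**Proof.** We first bound the noise added during a typical block. For a block $I$, define
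$$\eta_i(I)=\sum_{t\text{ in the active half of }I}\mathbb E\big\|y_i(t)-\mathbb E[y_i(t)\mid\mathcal F_{t-1}]\big\|^2.$$
Let $\eta_{ij}$ be the average of $\eta_i(I)$ over the $j$-blocks $I$.

Martingale increments are orthogonal, so row $j$ has variance at least $\eta_j(I)$ throughout the idle half of a $j$-block $I$. Hence $N_j(T_j/2)\eta_{jj}\le T_0\bar{\mathcal E}$. By Equation 4,
$$\eta_{jj}\le2\cdot3^j\,\bar{\mathcal E}.$$

For $0\le i\le j$, the active halves of the $j$-blocks are disjoint and lie inside active halves of $i$-blocks. Therefore $N_j\eta_{ij}\le N_i\eta_{ii}$. Similarly $N_j\sum_{i<0}\eta_{ij}\le D$. Since $N_i/b_i^2=16\cdot48^2\cdot4^i/K^2$ for $i\ge0$, summing a geometric series gives
$$\sum_{i\le j}\frac{\eta_{ij}}{b_i^2}\le\frac{12^jS}{N_j},\qquad\text{where}\quad S=D+\frac{35\cdot48^2\,\bar{\mathcal E}}{K^2}. \tag{10}$$

Next we follow $\Phi_j$ through a $j$-block $I$ that opens at time $s$. We have $f(\omega_je_j/b_j)=\varepsilon_je_j$ with $\varepsilon_j\ge24K^{-2^j}$, because $\omega_j/b_j=48K^{-2^j}\le1$. Thus
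$$\Phi_j\big(\mathbb E[Y_s\mid\mathcal F_{s-1}]\big)=\varepsilon_j\,\Phi_{j-1}(Y_{s-1}).$$
Later steps $t$ of the block write only rows above $j$, so $\Phi_j(\mathbb E[Y_t\mid\mathcal F_{t-1}])=\Phi_j(Y_{t-1})$. Applying Claim 3 at each step gives, for every $t$ in the active half,
$$\mathbb E\Phi_j(Y_t)\ \ge\ \varepsilon_j\,\mathbb E\Phi_{j-1}(Y_{s-1})-\frac{m+j+3}2\sum_{i\le j}\frac{\eta_i(I)}{b_i^2}. \tag{11}$$

Finally we chain the time scales together. Take the minimum of $\mathbb E\Phi_j(Y_t)$ over the active half of each $j$-block, and let $\varphi_j$ be the average of these minima. Put $\varphi_{-1}=\mathbb E\Phi_{-1}(Y_0)$.

For $j\ge1$, the time $s-1$ lies in the active half of the enclosing $(j-1)$-block, and all such blocks contain equally many $j$-blocks. For $j=0$ we have $s-1=0$. Averaging Equation 11 and using Equation 10,
$$\varphi_j\ge\varepsilon_j\varphi_{j-1}-\frac{m+j+3}2\cdot\frac{12^jS}{N_j}.$$
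Multiplying the rows of a singular matrix by scalars leaves it singular, so $\varphi_\ell=0$. Divide the $j$th inequality by $\varepsilon_0\cdots\varepsilon_j\ge24^{j+1}/(KN_j)$ and sum over $j$. The sum telescopes to
$$\varphi_{-1}\le\frac{KS}{48}\sum_{j\ge0}(m+j+3)2^{-j}=\frac{(m+4)KS}{24},$$
which is the stated bound. ∎

## Appendix C. Moments of the Sampling Coefficients

This appendix proves Equation 6.

The admission and propagation draws of contribution $s$ can all be generated from one uniform variable $U_s$ on $[0,1]$, independent across $s$. The draw at time $t'$ is won if $U_s\le\pi_{k_s}\mu_s(t')$. This gives the correct law, because $\mu_s$ is nonincreasing and a stored record has $\|A_{t'}\tilde h\|=\mu_s(t')/\mu_s(t'-1)$. The $U_s$ serve only the analysis, and the history records only the outcomes of draws.

**Claim 5.** *For every $s$ and $0\le k\le r$, we have $\mathbb P(k_s=k)\le K\pi_k/k!$.*

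**Proof.** Suppose contributions $s_0<\dots<s_{k-1}$ remain after propagation at time $s$. When $s_i$ was admitted, its $i$ predecessors were in the list, so $k_{s_i}\ge i$. Since $\pi_k$ decreases in $k$, it follows that $U_{s_i}\le\pi_i\mu_{s_i}(s)$. A union bound, the bound on the mass and Equation 5 give
$$\mathbb P(k_s=k)\le\pi_0\cdots\pi_{k-1}\sum_{s_0<\dots<s_{k-1}}\ \prod_i\mu_{s_i}(s)\le\frac{K\pi_k}{k!}.\qquad∎$$

**Claim 6.** *We have $\mathbb E\xi_s^2\le2e^2K\,e^{(t-s)/(4T)}/\mu_s(t)$.*

**Proof.** Let $\hat{\mathbb P}$ have density $\xi_s$ with respect to $\mathbb P$. This density has one factor for each draw involving $s$, namely the indicator of a win divided by its probability. Under $\hat{\mathbb P}$, contribution $s$ therefore wins every draw up to time $t$, and all other draws keep their conditional laws. In particular, the law of $k_s$ is unchanged. We have
$$\mathbb E\xi_s^2=\hat{\mathbb E}\xi_s=\hat{\mathbb E}\Big[\frac{\Pi}{\pi_{k_s}\mu_s(t)}\Big],$$
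where $\Pi$ is the product of the factors $1/q_i$ that $s$ receives in collapses.

At its first collapse, $s$ is in position at most $k_s$, so its factor is at most $2^{k_s+1}$. From then on it is in position 0, and each factor equals 2. Let $C_{t'}$ be the event that a collapse other than this first one occurs at time $t'$. Then
$$\Pi\le2^{k_s+1}\prod_{s<t'\le t}(1+\mathbf 1_{C_{t'}}).$$

Condition on the history through a collapse at a time $t'\ge s$, after which $s$ is alone in the list. A collapse at a given time $t''\in(t',t]$ requires contributions $t'<s_1<\dots<s_r$ to be in the list together with $s$. As in Claim 5, this forces $U_{s_i}\le\pi_i\mu_{s_i}(t'')$ for $i=1,\dots,r$. These variables are independent of the conditioning. The conditional probability is thus at most $\pi_1\cdots\pi_r=1/(4T)$.

Apply this bound successively, starting from the first collapse. Given $k_s$, any $n$ specified events $C_{t'}$ occur together with probability at most $(4T)^{-n}$. Expanding the product,
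$$\hat{\mathbb E}[\Pi\mid k_s]\le2^{k_s+1}\Big(1+\frac1{4T}\Big)^{t-s}\le2^{k_s+1}e^{(t-s)/(4T)}.$$
By Claim 5, $\mathbb E[2^{k_s+1}/\pi_{k_s}]\le2K\sum_k2^k/k!\le2e^2K$. ∎

**Claim 7.** *For $s\ne s'$, we have $|\operatorname{Cov}(\xi_s,\xi_{s'})|\le1$.*

**Proof.** Build up the product $\xi_s\xi_{s'}$ one draw at a time, starting from 1. A draw that involves only one of the two contributions multiplies it by a factor of conditional mean one. A draw that involves both is a collapse, and makes it zero. Hence $0\le\mathbb E[\xi_s\xi_{s'}]\le1$, while both means equal 1. ∎

## Appendix D. Ranks Beyond $\log\log T$

The two claims below supply the factor $1/r_+$ in Theorem 1.

**Claim 8.** *If $r>\ell:=\lceil\log_2\log_2T\rceil$, there is an online rank-$r$ recursion with variance at most $268/r_+$ on $\mathcal S_T$.*

**Proof.** Let $m=r-\ell$, so that $m\ge r_+/2$. We use a buffer of $m$ records together with the algorithm of Section 6.1 at rank $\ell$. Since $1/\rho_\ell\ge2^\ell\ge\log_2T$, the latter has $K\le4$.

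Put $p_s(t)=\min(1,m\mu_s(t)/6)$. At time $t$, each buffered contribution $s$ is kept with probability $p_s(t)/p_s(t-1)$, and enters the estimate as $G_{s,t}/p_s(t)$. If the buffer then has room, the new contribution joins it with probability $p_t(t)$, and we set $\chi_t=0$. Otherwise we set $\chi_t=1$. The rank-$\ell$ algorithm runs on the system $(A_t,\chi_tB_t)$ with its own random draws. The sum of the two estimates satisfies Equation 1.

The union bound from Claim 5 gives
$$\mathbb P(\chi_s=1)\le\frac{(m/6)^m}{m!}\le(e/6)^m\le2^{-m}.$$
Condition on all the buffer's draws. The system $(A_t,\chi_tB_t)$ lies in $\mathcal S_T$, so Equations 7 and 8 bound the expected conditional variance by $16K\cdot4\cdot2^{-m}\le128/m$.

The conditional mean is $\sum_s\xi_s'G_{s,t}$, where $\xi'_s$ is 1 if $\chi_s=1$ and is the buffer's coefficient otherwise. Each buffer draw multiplies a single coefficient by a factor of conditional mean one, so the coefficients are uncorrelated. Also $\operatorname{Var}\xi_s'\le1/p_s(t)-1\le6/(m\mu_s(t))$. The conditional mean therefore has variance at most $6/m$. The total is at most $134/m\le268/r_+$. ∎

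**Claim 9.** *For $1\le r\le T/2$ there is a system in $\mathcal S_T$, of period at most $T$, on which every rank-$r$ recursion has average variance at least $1/(3840\,r_+)$ over each period.*

**Proof.** Let $m=\lceil2r_+\rceil+12$, so that $m\le15r_+$.

Suppose first that $m>r$. Write $2r$ units cyclically with weight $1/(2r)$. At the $i$th step of any period, $G_t$ has at least $i$ singular values equal to $1/(2r)$. Every matrix of rank at most $r$ is at squared distance at least $(i-r)_+/(4r^2)$ from it. The average over $i$ is at least $1/(16r)\ge1/(240r_+)$.

Now suppose $m\le r$. Take the blocks of Section 5.3 with $\ell=r-m$ and $K=2^{11m}$. Add $2m$ further units of weight $1/(4m)$, which we call *anchors*. The first half of a period writes each anchor once and then runs $K^2$ consecutive 0-blocks. The second half is idle.

The mass is at most one. By Equation 4, the period $P$ satisfies $P\le3K^2T_0\le K^{2^{\ell+2}}$. Since $m-\log_2m\ge m/2\ge r_++6$,
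$$\log_2\log_2P\le r-m+\log_2m+6\le r-r_+\le\log_2\log_2T.$$
So $P\le T$, and the system lies in $\mathcal S_T$.

Let $\mathcal E$ be the average variance over a period, and suppose for a contradiction that $\mathcal E\le1/(256m)$. Once written, the anchor rows of $X_t$ form a martingale until the period ends. Their variance is nondecreasing, so it is at most $2\mathcal E$ from the last anchor write to the end of the first half.

Fix one of the 0-blocks and call the time just before it 0. Let $Z$ be the submatrix of the estimate at that time formed by the anchor rows and columns. Let $W_L,W_R\in\mathbb R^{2m\times m}$ hold its leading $m$ left and right singular vectors. Define
$$Y_t=\begin{pmatrix}8m\,W_L^\top&0\\0&I\end{pmatrix}X_t\begin{pmatrix}W_R&0\\0&I\end{pmatrix}.$$
This matrix has order $r+1$, so it is singular. Since $W_L$ and $W_R$ are determined at time 0, Lemma 4 applies. The upper left block of $Y_0$ is diagonal, which gives
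$$\Phi_{-1}(Y_0)=\frac{\prod_{i=1}^m8m\,\sigma_i(Z)}{\prod_{i<0}\sqrt{1+\|y_i(0)\|^2}}\ \ge0,$$
where $\sigma_i$ denotes the $i$th largest singular value.

By Markov's inequality, with probability at least $\frac12$ the anchor rows have squared error at most $1/(64m)$ at time 0. On this event, the $(m+1)$th singular value of $Z-I/(4m)$ is at most $1/(8m)$. Weyl's inequality then gives $\sigma_m(Z)\ge1/(8m)$, so the numerator is at least 1. On the same event,
$$\sum_{i<0}\|y_i(0)\|^2\le64m^2\Big(\frac1{\sqrt{8m}}+\frac1{8\sqrt m}\Big)^2\le15m.$$
By the inequality of arithmetic and geometric means, the denominator is at most $4^m$. Hence $\mathbb E\Phi_{-1}(Y_0)\ge\frac12\,4^{-m}$.

Now average Lemma 4 over the $K^2$ blocks. The average of $\bar{\mathcal E}$ is at most $3\mathcal E$, because $P\le3K^2T_0$. The average of $D$ is at most $64m^2\cdot2\mathcal E/K^2$, by orthogonality of martingale increments. Therefore
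$$\tfrac12\,4^{-m}\le(m+4)(6m^2+10080)\,\frac{\mathcal E}K\le\frac{200m^2}K.$$
With $K=2^{11m}$ this says $2^{9m}\le400m^2$, which is false for every $m\ge1$. So $\mathcal E>1/(256m)\ge1/(3840r_+)$. ∎
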